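# Limits of Projection-Based Diffusion Models on Orthogonal and Unitary Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangoubi, He and Vishnoi build diffusion models on a manifold by projecting a Euclidean Ornstein–Uhlenbeck process onto it. Their guarantees require the derivative of the projection to stay below a polynomial bound $L_1$ for time $T$, except with probability $\alpha$. We study how small $L_1$ can be, over all projections that respect the symmetry of the group and all ambient dimensions $D$.

On $\mathrm{SO}(n)$ with $D=\mathrm{poly}(n)$, the optimal value is $\exp(\Theta(nT/\alpha))$. The dependence on $1/\alpha$ stays exponential for every $D$ below the spinor dimension $s_n=\Theta(2^{n/2})$, and an explicit projection makes it polynomial at $D=s_n+n(n-3)$. On $\mathrm U(n)$, we give a projection with $D<2n^2$ and $L_1=O(n\sqrt{T/\alpha})$. On both groups, no ambient dimension improves the exponent $1/2$. The lower bounds combine a Borsuk–Ulam theorem on random Gaussian spheres with capacity estimates.

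## 1 Introduction

Diffusion models for data on a manifold usually corrupt the data with the manifold's Brownian motion [3]. On matrix groups, this process is costly to simulate and its transition density is costly to evaluate. Mangoubi, He and Vishnoi [13] avoid both costs by running an Ornstein–Uhlenbeck process $Z_t$ in $\mathbb R^D$ and taking $\varphi(Z_t)$ as the forward process, for a projection map $\varphi$ onto the manifold. For $\mathrm{SO}(n)$ and $\mathrm U(n)$, which have dimension $d=\Theta(n^2)$, their map returns the eigenvectors of a symmetric or Hermitian matrix.

This map has singularities, so their analysis rests on an *average-case Lipschitz* condition: with probability $1-\alpha$, the derivative of $\varphi$ is at most $L_1$ along the whole path $(Z_t)_{t\le T}$. Their sampling theorem assumes $L_1\le\mathrm{poly}(d)$, and its error and iteration bounds grow with $L_1$. For $\mathrm U(n)$ they state $L_1=O(d^{1.5}\sqrt T\alpha^{-1/3})$. For $\mathrm{SO}(n)$ they observe that eigenvalue gaps become exponentially small, and they sketch a way around this [13, Section 6.7].

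The framework leaves the choice of $\varphi$ and $D$ to the designer. We ask how much a better choice can gain.

**Our contributions.** On $\mathrm{SO}(n)$, the exponential behavior is shared by every symmetric projection from a space of polynomial dimension. We find the optimal constant up to a constant factor in the exponent. We also locate, up to an additive $n^2$, the ambient dimension at which the obstruction disappears (Theorem 2.1).

On $\mathrm U(n)$, a polynomial constant is attainable with $D=O(d)$. The optimal exponent of $1/\alpha$ is $1/2$, so the rate $\alpha^{-1/3}$ is out of reach (Theorem 2.2). Exponential lower bounds also hold under much weaker symmetry, and they cover the eigenvector map with a standard phase convention (Theorem 2.3).

| Group | Ambient dimension | Every symmetric projection | Explicit projection |
|---|---|---|---|
| $\mathrm{SO}(n)$ | $\mathrm{poly}(n)$ | $\exp(\Omega(nT/\alpha))$ | $\exp(O(nT/\alpha))$ |
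| $\mathrm{SO}(n)$ | $D<s_n$ | $n^{-1/2}\exp\big(\Omega(\frac{nT}{\alpha\log 2D})\big)$ | $\exp(O(nT/\alpha))$ |
| $\mathrm{SO}(n)$ | unrestricted | $\tilde\Omega(\sqrt{T/(n\alpha)})$ | $\mathrm{poly}(n)\,\tilde O(\sqrt{T/\alpha})$ |
| $\mathrm U(n)$ | unrestricted | $\tilde\Omega(\sqrt{T/(n\alpha)})$ | $O(n\sqrt{T/\alpha})$ |

*Table 1: Average-case Lipschitz constants for large $n$. Tildes hide powers of $\log(T/\alpha)$.*

Topology shows that singularities exist. The difficulty is to show that a diffusion comes close to them, with constants that do not degrade with $D$. We do this on random two- and four-dimensional spheres, each point of which is a standard Gaussian vector.

## 2 Results

Throughout, $n\ge4$, $T\ge1$ and $0<\alpha\le\alpha_0$. The constants $\alpha_0,c,C,c_0,c_1,c_2$ are positive and absolute, and $c,C$ may change from line to line.

### 2.1 Problem setup

Let $\mathcal M$ be $\mathrm{SO}(n)$ or $\mathrm U(n)$ with the Frobenius metric. When counting eigenvalues, we regard its elements as real orthogonal matrices of size $N=n$ or $N=2n$, respectively. Let $\gamma=N(0,I_D)$, and let $\mathrm dZ_t=-\frac12Z_t\,\mathrm dt+\mathrm d\beta_t$ for a standard Brownian motion $\beta$.

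A *projection* is a Borel map $\varphi:\mathbb R^D\to\mathcal M$. Let $\mathrm{Reg}(\varphi)$ be the largest open set on which $\varphi$ agrees almost everywhere with a $C^1$ map; we use that version there. Put $\ell_\varphi=\|\nabla\varphi\|_{2\to2}$ on $\mathrm{Reg}(\varphi)$ and $\ell_\varphi=\infty$ elsewhere. The sets $\{\ell_\varphi\ge L\}$ are closed. A *restricted inverse* is a map $\psi:\mathcal M\to\mathbb R^D$ with $\varphi\circ\psi=\mathrm{id}$.

**Average-case Lipschitz constant.** Define
$$L_\varphi(T,\alpha)=\inf\Big\{L:\ \mathbb P\Big(\sup_{0\le t\le T}\ell_\varphi(Z_t)>L\Big)\le\alpha\Big\},\qquad Z_0\sim\gamma .$$
Assumption 2.1 of [13] imposes the same probability bound with $L=L_1$, for a process started in $\psi(\mathcal M)$. The starting point does not affect our lower bounds once the process has time to mix. If $|\psi|\le R$ and $T\ge2\log((R^2+D)/\alpha^2)$, then
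$$L_1\ge L_\varphi(T/2,2\alpha).\tag{1}$$
Indeed, given $Z_0$, the KL divergence of the law of $Z_{T/2}$ from $\gamma$ is at most $\frac12e^{-T/2}(R^2+D)\le\alpha^2/2$. Pinsker's inequality then gives (1).

**Symmetric projections.** Let $\mathcal K=\mathrm{SO}(n)$ if $\mathcal M=\mathrm{SO}(n)$, and $\mathcal K=\mathrm{SU}(n)$ if $\mathcal M=\mathrm U(n)$. Call $\varphi$ *symmetric* if for every $U\in\mathcal K$ there is an $S\in\mathrm O(D)$ with $\varphi\circ S=U\varphi$ almost everywhere.

This abstracts the parametrization $z=U\Lambda U^*$ of [13], in which rotating $U$ rotates $z$. Some hypothesis is necessary, since the matrix exponential maps the Lie algebra onto $\mathcal M$ and is $1$-Lipschitz.

### 2.2 Bounds on the average-case Lipschitz constant

Let $s_n$ be the least dimension of a nonzero real vector space carrying $n-1$ anticommuting linear maps with square $-I$. It satisfies $2^{\lfloor(n-1)/2\rfloor}\le s_n\le2^{\lfloor(n+1)/2\rfloor}$ [10, Chapter I].

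Let $k=k(n,D)$ be the largest integer $j\in[1,n/2]$ with $\binom nj\le2D$, or $1$ if there is none. Then $k\le\log_2(2D)$, and $k=O(1)$ if $D\le\mathrm{poly}(n)$ (see Section 5.4).

**Theorem 2.1 (Special orthogonal group).**

**(a)** *Every symmetric projection onto $\mathrm{SO}(n)$ with $D<s_n$ satisfies*
$$L_\varphi(T,\alpha)\ge n^{-1/2}\exp\Big(\frac{c\,nT}{k\alpha}\Big).$$

**(b)** *There is a symmetric projection with $D=n(n-1)$ and $L_\varphi(T,\alpha)\le n^{-1/2}\exp(CnT/\alpha)$.*

**(c)** *There is a symmetric projection with $D=s_n+n(n-3)$ and $L_\varphi(T,\alpha)\le(n\log(T/\alpha))^C\sqrt{T/\alpha}$.*

The sampling bound of [13] is informative only for $\alpha\le1/\mathrm{poly}(d)$. Since $k\le n/2$, the bound in (a) is exponential in $d$ for all $D<s_n$ once $\alpha\le1/d$.

**Theorem 2.2 (Optimal exponent, and the unitary group).**

**(a)** *Every symmetric projection onto $\mathrm{SO}(n)$ or $\mathrm U(n)$, from any dimension $D$, satisfies*
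$$L_\varphi(T,\alpha)\ge c\sqrt{\frac{T}{\alpha\,(n+\log(T/\alpha))}}.$$

**(b)** *There is a symmetric projection onto $\mathrm U(n)$ with $D=2n(n-1)+1$ and $L_\varphi(T,\alpha)\le Cn\sqrt{T/\alpha}$.*

The three explicit projections do not depend on $T$ or $\alpha$. Each has a restricted inverse with $|\psi|\le Cn$, and its upper bound also holds for $Z_0=\psi(U)$, for every $U\in\mathcal M$.

**Theorem 2.3 (Weaker hypotheses).** *Let $\varphi$ be any projection onto $\mathrm{SO}(n)$ or $\mathrm U(n)$.*

**(a)** *Suppose $\varphi\circ S=V\varphi$ almost everywhere, for one involution $S\in\mathrm O(D)$ and one involution $V\in\mathcal M$ whose $(-1)$-eigenspace has real dimension two. Then $L_\varphi(T,\alpha)\ge n^{-1/2}\exp(cT/\alpha)$.*

**(b)** *Suppose $\varphi$ has a continuous restricted inverse with values in $\mathrm{Reg}(\varphi)$. Then there is a $c_\varphi>0$ such that $L_\varphi(T,\alpha)\ge\exp(c_\varphi T/\alpha)$ for all $\alpha\le c_\varphi$.*

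Part (b) uses no symmetry. It shows that a polynomial dependence on $1/\alpha$ requires a discontinuous $\psi$, like the one used for the torus in [13].

### 2.3 Consequences for sampling and training

**The eigenvector map.** The map onto $\mathrm U(n)$ in [13] takes a triangular matrix $X$ and angles $\theta_j$. Up to an adjoint, it returns the eigenvectors of $X+X^*$ multiplied by $e^{i\theta_j}$. To obtain a map into $\mathrm U(n)$, one must fix reference phases, which [13] leaves unspecified.

Take the usual convention that each eigenvector has positive first coordinate. Then Theorem 2.3(a) applies with $V=\mathrm{diag}(1,\dots,1,-1)$ and $S(X,\theta)=(VXV,\theta)$. By (1), the bound stated in [13, Lemma 6.4] fails for this map. By Theorem 2.2(a), it also fails, as $\alpha\to0$, for every symmetric replacement.

**The training objectives.** The same argument gives the following.

**Proposition 2.4 (Moments of the derivative).** *Suppose the stationary process almost surely stays in $\mathrm{Reg}(\varphi)$. Let $t>0$, and let $Z_0$ have any law. If $\varphi$ is symmetric, then $\mathbb E\,\ell_\varphi(Z_t)^4=\infty$. Under the hypotheses of Theorem 2.1(a) or 2.3(a), $\mathbb E\,\ell_\varphi(Z_t)^2=\infty$.*

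Algorithm 1 of [13] fits two targets by least squares.

- The covariance target is the Gram matrix of $\nabla\varphi$, whose norm is at least $\ell_\varphi^2$.
- The drift target, in matrix coordinates, is a tangent vector plus $\frac12\Delta\varphi$. Since $\|\varphi\|_F^2=n$, we have $\langle\varphi,\Delta\varphi\rangle=-\|\nabla\varphi\|_F^2$. So this target has norm at least $\ell_\varphi^2/(2\sqrt n)$.

Both population losses are therefore infinite for every bounded model. When the second moment is infinite, the conditional covariance that defines the reverse SDE is itself non-integrable.

**Comparison with prior work.** Earlier obstructions are qualitative. Zhou et al. [18] and Xiang and Li [16] prove that certain representations of rotations must be discontinuous. Dym, Lawrence and Siegel [6] prove the same for canonicalizations of point clouds. Both [6] and [16] use the Borsuk–Ulam theorem.

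For the singular retractions of Hardt and Lin [8], the possible codimension of the singular set is determined by the connectivity of the target [5, Lemmas 2.2 and 2.3]. Theorem 2.3(b) and Proposition 2.4 are probabilistic forms of that phenomenon. Levinson et al. [12] and Choy [4] analyze particular maps onto $\mathrm{SO}(3)$.

We know of no earlier lower bound on $L_\varphi$, and no earlier appearance of the threshold $s_n$ in this setting. The recent manifold diffusion results [9, 17] use other forward processes and are not affected by our bounds.

## 3 Derivation of the projection maps

For a real or complex $n\times p$ matrix $X$ of rank $p$, let $Q(X)=X(X^*X)^{-1/2}$ be its polar factor and let $\sigma_i$ be its singular values. In singular bases, write $X=\binom{\Sigma}{0}$ and $\dot X=\binom{E}{E'}$. Differentiating the polar decomposition gives
$$\dot Q=\binom{K}{E'\Sigma^{-1}},\qquad K_{ij}=\frac{E_{ij}-\overline{E_{ji}}}{\sigma_i+\sigma_j},\qquad\text{so}\quad\|\dot Q\|_F\le\frac{\|\dot X\|_F}{\sigma_{\min}}.\tag{2}$$
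We write $U_{[p]}$ for the first $p$ columns of $U$. Each map below is defined arbitrarily on the null set where its formula fails.

**Polar projection onto $\mathrm{SO}(n)$.** For $X\in\mathbb R^{n\times(n-1)}$, let $\varphi_1(X)$ be the unique completion of $Q(X)$ to a matrix in $\mathrm{SO}(n)$. Let $\psi_1(U)=\sqrt n\,U_{[n-1]}$. This is the representation of [18], with the polar factor in place of Gram–Schmidt.

The map is symmetric under left multiplication. Since $\varphi_1^{-1}\dot\varphi_1$ is skew-symmetric, (2) gives
$$\ell_{\varphi_1}\le\sqrt2/\sigma_{\min}.\tag{3}$$

**Polar projection onto $\mathrm U(n)$.** For $X\in\mathbb C^{n\times(n-1)}$, let $\hat Q(X)$ be the unique completion of $Q(X)$ to a matrix in $\mathrm{SU}(n)$. One further real coordinate supplies the determinant:
$$\varphi_2(X,\theta)=\hat Q(X)\,\mathrm{diag}(1,\dots,1,e^{i\theta}),\qquad\psi_2(U)=(4\sqrt n\,U_{[n-1]},\ \arg\det U).$$
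This map is also symmetric under left multiplication. The matrix $\hat Q^{-1}\dot{\hat Q}$ is skew-Hermitian and traceless, so its last diagonal entry is $-\mathrm{tr}\,K$. By (2), $|\mathrm{tr}\,K|^2\le\|\dot X\|_F^2\sum_i\sigma_i^{-2}$. Hence
$$\ell_{\varphi_2}\le1+\sqrt{3\,\mathrm{tr}\,(X^*X)^{-1}}.\tag{4}$$

**Spinor projection onto $\mathrm{SO}(n)$.** We obtain $n-3$ columns from a polar factor and the last three from a unit quaternion.

We use standard facts about Clifford algebras [10, Chapter I], with generators satisfying $e_a^2=-1$. Write $g\mapsto\bar g$ for the double cover $\mathrm{Spin}(n)\to\mathrm{SO}(n)$. Let $\mathbb S$ be an irreducible real module of the even Clifford algebra, with a $\mathrm{Spin}(n)$-invariant inner product. Its dimension is $s_n$.

The even subalgebra on $e_{n-2},e_{n-1},e_n$ is a copy $\mathbb H$ of the quaternions. Its unit sphere $H$ is the group of $g\in\mathrm{Spin}(n)$ for which $\bar g$ fixes the first $n-3$ basis vectors. Fix a unit vector $y_0\in\mathbb S$. The map $w\mapsto wy_0$ embeds $\mathbb H$ isometrically in $\mathbb S$. Its adjoint $\mathrm{pr}:\mathbb S\to\mathbb H$ satisfies $\mathrm{pr}(wy)=w\,\mathrm{pr}(y)$ for $w\in H$.

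Given $(X,y)\in\mathbb R^{n\times(n-3)}\times\mathbb S$, choose $g\in\mathrm{Spin}(n)$ with $\bar g_{[n-3]}=Q(X)$, and set
$$q=\mathrm{pr}(g^{-1}y),\qquad\varphi_3(X,y)=\text{the image in }\mathrm{SO}(n)\text{ of }g\,q/|q|.$$
Any other choice of $g$ has the form $gw$ with $w\in H$, and it replaces $q$ by $w^{-1}q$. So $|q|$ and $\varphi_3$ are well defined, and $\varphi_3$ is smooth where $X$ has full rank and $q\ne0$.

The orthogonal maps $(X,y)\mapsto(\bar g'X,g'y)$, for $g'\in\mathrm{Spin}(n)$, show that $\varphi_3$ is symmetric. A restricted inverse is $\psi_3(U)=(U_{[n-3]},\tilde Uy_0)$, where $\tilde U$ is either lift of $U$.

## 4 Overview of the proofs

**Step 1: From paths to a cutoff function.** If the process rarely meets $\{\ell_\varphi\ge L\}$, then some function $u$ equals $1$ on that set and has Gaussian Dirichlet energy $O(\alpha/T)$.

**Step 2: An obstruction on a sphere.** Suppose $\varphi\circ S=V\varphi$, where $V$ has $m$ eigenvalues $-1$. On an $m$-sphere in $\mathbb R^D$ whose antipodal map is $S$, some local average of $(1-u)\varphi$ must be a singular matrix. This forces $u$ to be large somewhere at scale $r\approx1/L$. The cost in energy is about $1/\log(1/r)$ for $m=2$, and $r^2$ for $m=4$.

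**Step 3: Randomizing the sphere.** We choose the sphere so that its points and tangent vectors are independent Gaussians. Its expected energy is then $m$ times the Gaussian energy of $u$ in the directions that $S$ reverses. No factor of $D$ is lost.

**Step 4: Choosing the involution.** An involution with $m=4$ is always available. For $m=2$, we use the rotation by $\pi$ in a coordinate plane. Its lift to $\mathrm{Spin}(n)$ squares to $-1$, and $-1$ can act nontrivially only if $D\ge s_n$. Averaging over coordinate planes gains the factor $n/k$.

For the upper bounds, we control $\varphi_1$ and $\varphi_2$ with Lyapunov functions. The spinor in $\varphi_3$ has exponentially many coordinates, but the map depends on it only through a seminorm of polynomial Gaussian width. A time grid of polynomial size therefore suffices.

## 5 Full proofs of the lower bounds

### 5.1 From hitting probabilities to cutoff functions

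**Lemma 5.1 (Cutoff).** *Let $\Gamma\subseteq\mathbb R^D$ be a closed set that the stationary process meets during $[0,T]$ with probability at most $\alpha$. Then there is a smooth $u:\mathbb R^D\to[0,1]$ such that $1-u$ has compact support disjoint from $\Gamma$, and*
$$\int\Big(u^2+\frac T2|\nabla u|^2\Big)\mathrm d\gamma\le2\alpha.$$
*Moreover, $u$ is invariant under every orthogonal map that preserves $\Gamma$.*

*Proof.* Let $O=\{\mathrm{dist}(z,\Gamma)<\varepsilon\}\cup\{|z|>1/\varepsilon\}$. Paths are continuous, so for small $\varepsilon$ the process meets $O$ during $[0,T]$ with probability at most $1.1\alpha$. Let $\zeta$ be the hitting time of $O$, and put $u_0(z)=\mathbb E_ze^{-\zeta/T}$. By stationarity,
$$\int u_0\,\mathrm d\gamma\le1.1\alpha\sum_{j\ge0}e^{-j}<2\alpha.$$

We use the classical identification of $u_0$ with the equilibrium potential of the open set $O$ [7, Lemmas 2.1.1 and 4.2.1], applied to the process $Z_{Tt}$. It gives $u_0\in W^{1,2}(\gamma)$ and
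$$\int\Big(u_0^2+\frac T2|\nabla u_0|^2\Big)\mathrm d\gamma=\int u_0\,\mathrm d\gamma.$$
The function $1-u_0$ vanishes on $O$ and has the required invariance. Let $1-u$ be its convolution with a radial mollifier of sufficiently small radius. ∎

### 5.2 An energy bound on the sphere

**Lemma 5.2 (Borsuk–Ulam for matrices).** *Let $V\in\mathrm O(N)$ be an involution with exactly $m\ge1$ eigenvalues $-1$. Every continuous $A:S^m\to\mathbb R^{N\times N}$ with $A(-a)=VA(a)$ takes a singular value somewhere, that is, $\det A(a)=0$ for some $a$.*

*Proof.* Otherwise the columns of $A$ trivialize the vector bundle $(S^m\times\mathbb R^N)/((a,\xi)\sim(-a,V\xi))$ over $\mathbb{RP}^m$. This bundle is the sum of $m$ tautological line bundles and a trivial bundle. Its total Stiefel–Whitney class is $(1+x)^m$ in $\mathbb F_2[x]/(x^{m+1})$ [14, §4]. The term $x^m$ is nonzero, a contradiction. ∎

Write $\langle\cdot\rangle_B$ for the average over a spherical cap $B$, and $\langle\cdot\rangle$ for the average over $S^m$. For $0<r\le1$, put
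$$\kappa_2(r)=\frac1{\log(e/r)},\qquad\kappa_4(r)=r^2.$$
The next lemma uses the local averaging idea of Schoen–Uhlenbeck [15] and Brezis–Nirenberg [1].

**Lemma 5.3 (Cost of a singular average).** *Let $m\in\{2,4\}$, and let $v:S^m\to[0,1]$ be $C^1$. Let $f$ be a $C^1$ map into $\mathrm O(N)$, defined near the support of $1-v$. Put*
$$W=(1-v)f,\qquad F=(1-v)\max_{|e|=1}\|\partial_ef\|_{\rm op},$$
*both extended by zero. Suppose that $\langle v^2\rangle\le\frac1{16}$, and that some cap $B$ of radius $r\le1$ has $\det\langle W\rangle_B=0$ and $r^2\langle F^2\rangle_B\le c_0$. Then $\langle|\nabla v|^2\rangle\ge c\,\kappa_m(r)$.*

*Proof.* **Case 1: $\langle v\rangle_B\le\frac12$.** Choose a unit vector $\xi$ with $\langle W\xi\rangle_B=0$. The vector $f\xi$ has unit length, so it is orthogonal to its derivatives. The Poincaré inequality on $B$, applied to each coordinate of $W\xi$, gives
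$$\tfrac14\le\langle(1-v)^2\rangle_B=\langle|W\xi|^2\rangle_B\le Cr^2\big\langle|\nabla v|^2+mF^2\big\rangle_B.$$
For small $c_0$, the second term contributes at most $\frac18$. Hence $\langle|\nabla v|^2\rangle\ge cr^{m-2}\ge c\,\kappa_m(r)$.

**Case 2: $\langle v\rangle_B>\frac12$.** We have $\langle v\rangle\le\frac14$. The standard potential estimate on the sphere is
$$|v(x)-\langle v\rangle|\le C\int|\nabla v(y)|\,\mathrm{dist}(x,y)^{1-m}\,\mathrm dy.$$
Average it over $x\in B$, and let $a$ be the center of $B$. By Cauchy–Schwarz,
$$\tfrac14\le C\int\frac{|\nabla v(y)|\,\mathrm dy}{(r+\mathrm{dist}(a,y))^{m-1}}\le C\langle|\nabla v|^2\rangle^{1/2}\Big(\int_0^\pi\frac{s^{m-1}\,\mathrm ds}{(r+s)^{2m-2}}\Big)^{1/2}.$$
The last integral is at most $C/\kappa_m(r)$. ∎

### 5.3 Gaussian spheres

In this subsection, $\varphi\circ S=V\varphi$ almost everywhere, where $S\in\mathrm O(D)$ and $V\in\mathcal M$ are involutions and $V$ has exactly $m\in\{2,4\}$ eigenvalues $-1$. Then $\mathrm{Reg}(\varphi)$ and $\ell_\varphi$ are $S$-invariant, and the identity holds at every point of $\mathrm{Reg}(\varphi)$.

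Let $P=(I-S)/2$. For independent $G,G_0,\dots,G_m\sim\gamma$, define
$$Y(a)=(I-P)G+\sum_{i=0}^ma_iPG_i,\qquad a\in S^m.\tag{5}$$
Then $Y(-a)=SY(a)$, and $Y(a)\sim\gamma$ for each $a$. The derivatives of $Y$ along an orthonormal basis of the tangent space at $a$ have law $N(0,P)$ and are independent of $Y(a)$.

**Lemma 5.4 (Energy in the reversed directions).** *Let $u:\mathbb R^D\to[0,1]$ be smooth and $S$-invariant. Suppose that $\int u^2\mathrm d\gamma\le\frac1{64}$ and that $1-u$ is supported in $\{\ell_\varphi<L\}$. If $r\in(0,1]$ satisfies*
$$r^2L^2\,(n+\log(e/r))\le c_1,\tag{6}$$
*then $\int|P\nabla u|^2\mathrm d\gamma\ge c_2\,\kappa_m(r)$.*

*Proof.* Let $v=u\circ Y$ and $f=\varphi\circ Y$, and define $W,F$ as in Lemma 5.3. Then $W(-a)=VW(a)$. Apply Lemma 5.2 to the average of $W$ over the cap of radius $r$ centered at $a$. For every outcome of $Y$, it gives a cap $B$ with $\det\langle W\rangle_B=0$. Also,
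$$\mathbb E\langle v^2\rangle=\int u^2\mathrm d\gamma,\qquad\mathbb E\langle|\nabla v|^2\rangle=m\int|P\nabla u|^2\mathrm d\gamma.\tag{7}$$

Fix $a$, and condition on a value of $Y(a)$ in the support of $1-u$. Each $\partial_ef(a)$ is then a centered Gaussian matrix. For unit vectors $\xi,\xi'$, the variance of $\xi^\top\partial_ef(a)\,\xi'$ is at most $L^2$. A union bound over pairs of points from a $\frac14$-net of the unit sphere, of size at most $9^N$, gives
$$(\mathbb E\,F(a)^p)^{1/p}\le CL\sqrt{n+p}\qquad(p\ge2).$$

Take $p=2\log(e/r)$. By Markov's inequality, with probability at least $\frac12$ we have both $\langle v^2\rangle\le\frac1{16}$ and $\langle F^p\rangle^{1/p}\le CL\sqrt{n+p}$. On this event,
$$\langle F^2\rangle_B^{1/2}\le(Cr^{-m})^{1/p}\langle F^p\rangle^{1/p}\le CL\sqrt{n+p}.$$
If $c_1$ is small, (6) allows us to apply Lemma 5.3. So $\langle|\nabla v|^2\rangle\ge c\,\kappa_m(r)$ with probability at least $\frac12$, and (7) completes the proof. ∎

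### 5.4 The involutions of a symmetric projection

**Lemma 5.5 (Symmetry and ambient dimension).** *Let $\varphi$ be symmetric, and let $\tilde{\mathcal K}\to\mathcal K$, $g\mapsto\bar g$, be the universal cover.*

**(i)** *There is a representation $\rho:\tilde{\mathcal K}\to\mathrm O(D)$ with $\varphi\circ\rho(g)=\bar g\varphi$ almost everywhere.*

**(ii)** *If $\mathcal M=\mathrm{SO}(n)$ and $D<s_n$, then $\rho$ descends to $\mathrm{SO}(n)$.*

**(iii)** *In that case, let $V_{ab}$ negate coordinates $a$ and $b$, and let $P_{ab}=(I-\rho(V_{ab}))/2$. Then*
$$\binom n2^{-1}\sum_{a<b}P_{ab}\preceq\frac{2k}n\,I.$$

*Proof.* (i) The pairs $(S,U)\in\mathrm O(D)\times\mathcal K$ with $\varphi\circ S=U\varphi$ form a group. It is closed, because $S\mapsto\varphi\circ S$ is continuous into $L^2(\gamma)$. So it is a compact Lie group, and it maps onto $\mathcal K$. Every ideal of its Lie algebra has a complementary ideal, so the induced surjection of Lie algebras has a homomorphic section. Integrating this section over $\tilde{\mathcal K}$ gives $\rho$.

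(ii) The element $-1\in\mathrm{Spin}(n)$ is central. On the $(-1)$-eigenspace of $\rho(-1)$, the maps $\rho(e_1e_j)$, $2\le j\le n$, anticommute and have square $-I$. Since $D<s_n$, this eigenspace is zero.

(iii) Decompose $\mathbb R^D$ into joint eigenspaces of the diagonal subgroup of $\mathrm{SO}(n)$. Its characters are $\mathrm{diag}(\epsilon)\mapsto\prod_{i\in J}\epsilon_i$ for $J\subseteq[n]$. Two subsets give the same character only if they are equal or complementary.

Suppose $J$ occurs, with $j=|J|\le n/2$. Conjugation by signed permutation matrices in $\mathrm{SO}(n)$ shows that every subset of size $j$ occurs. So $\binom nj\le2D$, and $j\le k$. On the eigenspace of $J$, the projector $P_{ab}$ is the identity if exactly one of $a,b$ lies in $J$, and is zero otherwise. Its average there is $j(n-j)/\binom n2\le2k/n$. ∎

The bounds on $k$ stated in Section 2.2 follow, for $k\ge2$, from $2^k\le(n/k)^k\le2D$. Suppose $2D\le n^b$. If $k\le\sqrt n$, then $k\le2b$. Otherwise $2^k\le k^{2b}$. In both cases $k$ is bounded in terms of $b$.

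### 5.5 Completing the proofs of the lower bounds

*Proof of Theorems 2.1(a), 2.2(a) and 2.3(a).* Let $L>L_\varphi(T,\alpha)$, and take $u$ from Lemma 5.1 with $\Gamma=\{\ell_\varphi\ge L\}$. In each case we choose involutions as in Section 5.3, and a number $\eta\le1$, such that
$$\int|P\nabla u|^2\mathrm d\gamma\le4\eta\alpha/T.$$

- For Theorem 2.1(a), Lemma 5.5(iii) provides a pair $a<b$ for which $S=\rho(V_{ab})$ works, with $m=2$ and $\eta=2k/n$.
- For Theorem 2.2(a), take $S=\rho(g)$ with $g=e_1e_2e_3e_4\in\mathrm{Spin}(n)$ or $g=\mathrm{diag}(-1,-1,1,\dots,1)\in\mathrm{SU}(n)$. In both cases $g^2=1$ and $m=4$. Take $\eta=1$.
- For Theorem 2.3(a), use the given involutions, with $m=2$ and $\eta=1$.

For small $\alpha_0$, there is an $r\in(0,1]$ with $c_2\kappa_m(r)=8\eta\alpha/T$. The conclusion of Lemma 5.4 fails for this $r$, so (6) fails:
$$L^2>\frac{c_1}{r^2(n+\log(e/r))}.$$
For $m=4$, we have $r^2=8\alpha/(c_2T)$, which gives Theorem 2.2(a).

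For $m=2$, put $x=\log(e/r)=c_2T/(8\eta\alpha)$, which is large when $\alpha_0$ is small. Then $L^2>c_1e^{2x-2}/(n+x)\ge e^x/n$. This gives the other two statements. ∎

*Proof of Theorem 2.3(b).* We replace (5) by a random translate of a fixed sphere, in the manner of [8]. Constants in this proof may depend on $\varphi$ and $\psi$.

Let $R(\theta)\in\mathcal M$ be the rotation by $\theta$ in the first real coordinate plane; in $\mathrm U(n)$ it is $\mathrm{diag}(e^{i\theta},1,\dots,1)$. This loop is not contractible in $\mathrm{GL}_N(\mathbb R)$. Choose a smooth $Y_0:S^2\to\mathbb R^D$ that is uniformly close to $\psi\circ R$ on the equator. Let $Y=Y_0+y$, with $y$ uniform in a small ball.

We can make these choices so that the following holds for all small $r$ and every $\theta$. On the cap of radius $r$ about the equatorial point $\theta$, the map $Y$ takes values in $\mathrm{Reg}(\varphi)$, and $\|\varphi\circ Y-R(\theta)\|_{\rm op}\le\frac12$.

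Take $L$ and $u$ as in the previous proof, and define $v,W,F$ from this $Y$. The cap average of $W$ at $\theta$ is either zero or a positive multiple of a matrix within $\frac12$ of $R(\theta)$. If all cap averages on $S^2$ were invertible, they would contract the loop $R$ over a hemisphere. So some cap average is singular.

The law of $Y(a)$ is at most $C\gamma$, and $Y_0$ is Lipschitz. Therefore $\mathbb E\langle v^2\rangle\le C\alpha$, $\mathbb E\langle|\nabla v|^2\rangle\le C\alpha/T$ and $F\le CL$. For small $\alpha$ and $r=c/(1+L)$, Lemma 5.3 applies with probability at least $\frac12$. It gives $1/\log(e/r)\le C\alpha/T$, which proves the claim. ∎

*Proof of Proposition 2.4.* Choose involutions as above, with $m=4$ for the first claim and $m=2$ for the second. The law of $Z_t$ has a positive continuous density, so it suffices to show that $\int_{|z|\le1}\ell_\varphi^m\,\mathrm d\gamma=\infty$. Suppose this integral is finite.

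Let $Y$ be as in (5), let $f=\varphi\circ Y$, and write $|\nabla f|=\max_{|e|=1}\|\partial_ef\|_{\rm op}$. Then $\mathbb E\langle\mathbf 1_{|Y|\le1}|\nabla f|^m\rangle<\infty$. The whole sphere $Y(S^m)$ lies in the unit ball with positive probability. So $|\nabla f|\in L^m(S^m)$ with positive probability.

Apply Lemma 5.1 to the complement of $\mathrm{Reg}(\varphi)$, with $T=1$ and $\alpha=2^{-j}\alpha_0$, and call the result $u_j$. By (7), the functions $v_j=u_j\circ Y$ almost surely tend to zero in $W^{1,2}(S^m)$. Fix an outcome with both properties.

For small $r$, Hölder's inequality and absolute continuity of the integral give
$$r^2\langle|\nabla f|^2\rangle_B\le C\Big(\int_B|\nabla f|^m\Big)^{2/m}\le c_0$$
for every cap $B$ of radius $r$. Lemmas 5.2 and 5.3 now give $\langle|\nabla v_j|^2\rangle\ge c\,\kappa_m(r)$ for all large $j$, a contradiction. ∎

## 6 Full proofs of the upper bounds

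We treat both $Z_0\sim\gamma$ and $Z_0=\psi(U)$. In either case $Z_t$ is Gaussian with covariance $\tau_t^2I$, where $\tau_t^2=1$ or $\tau_t^2=1-e^{-t}$, respectively.

Let $\mathcal L=\frac12\Delta-\frac12z\cdot\nabla$. Suppose $\Phi\ge0$ is $C^2$ on an open set of full measure that contains $Z_0$. Suppose also that $\Phi\to\infty$ at the boundary of this set, and that $\mathcal L\Phi\le b$ with $b\ge0$. Itô's formula and optional stopping give
$$\mathbb P\big(Z\text{ leaves }\{\Phi<\lambda\}\text{ by time }T\big)\le\frac1\lambda\Big(\mathbb E\,\Phi(Z_0)+\int_0^T\mathbb E\,b(Z_t)\,\mathrm dt\Big).\tag{8}$$

### 6.1 Proof of Theorem 2.1(b)

We use the log-determinant, as is standard for Wishart processes [2]. Let
$$\Phi(X)=\sum_{i=1}^{n-1}\Big(\frac{\sigma_i^2}{2n}-\log\frac{\sigma_i}{\sqrt n}\Big).$$
Each term is positive, so $\Phi<\lambda$ implies $\sigma_{\min}>\sqrt n\,e^{-\lambda}$.

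As a function of any one column, $\sum_i\log\sigma_i$ is a constant plus the logarithm of the distance to the span of the other columns. That span has codimension two, so $\sum_i\log\sigma_i$ is harmonic. Hence
$$\mathcal L\Phi=(n-1)-\frac{\|X\|_F^2}{2n}\le n.$$

For the initial value, $\Phi(\psi_1(U))=(n-1)/2$. Under $\gamma$, the product $\prod_i\sigma_i$ is distributed as a product of chi variables $\chi_2,\dots,\chi_n$. Since $\mathbb E\log\chi_j\ge\frac12\log j-C$, we get $\mathbb E\,\Phi(Z_0)\le Cn$. Now apply (8) with $\lambda=CnT/\alpha$, and use (3). ∎

### 6.2 Proof of Theorem 2.2(b)

Let $A=(X^*X)^{-1}$ and $\Phi=\mathrm{tr}\,A$. In Wirtinger derivatives, $\bar\partial_{ia}\Phi=-(XA^2)_{ia}$, and
$$\partial_{ia}\bar\partial_{ia}\Phi=-(A^2)_{aa}+(XAX^*)_{ii}(A^2)_{aa}+(XA^2X^*)_{ii}A_{aa}.$$
Summing gives $\Delta\Phi=4[(\mathrm{tr}A)^2-\mathrm{tr}A^2]$. Since $\Phi$ is homogeneous of degree $-2$,
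$$b:=\mathcal L\Phi=\mathrm{tr}\,A+4\sum_{i<j}\big(A_{ii}A_{jj}-|A_{ij}|^2\big)\ge0.$$

Let $\delta_j$ be the distance from column $j$ to the span of all other columns. Let $\delta_{ij}$ be the distance from column $i$ to the span of the columns other than $i$ and $j$. Then
$$A_{jj}=\delta_j^{-2},\qquad A_{ii}A_{jj}-|A_{ij}|^2=\delta_j^{-2}\delta_{ij}^{-2}.$$
The two spans have real codimension $4$ and $6$. Given the other columns, $\delta_j$ stochastically dominates $\tau_t\chi_4$. Likewise $\delta_{ij}$, which does not involve column $j$, dominates $\tau_t\chi_6$. Both chi variables have finite moments of order $-3$. Thus
$$\|b(Z_t)\|_{L^{3/2}}\le Cn^2\tau_t^{-4}.$$
This gives $\mathbb E\,b(Z_t)\le Cn^2$ for the stationary start, and for $t\ge1$.

Now let $Z_0=\psi_2(U)$ and $t\le1$. Where $\sigma_{\min}\ge1$, we have $b\le3n^2$. The mean of the matrix component has all singular values at least $2\sqrt n$. So $\sigma_{\min}<1$ requires $\tau_t\|G\|_{\rm op}\ge\sqrt n$, where $G$ is a standard Gaussian matrix. Since $\mathbb E\|G\|_{\rm op}^{12}\le Cn^6$, this event has probability at most $C\tau_t^{12}$. Hölder's inequality gives
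$$\mathbb E\,b(Z_t)\le3n^2+Cn^2\tau_t^{-4}(\tau_t^{12})^{1/3}\le Cn^2.$$

For both starts, $\mathbb E\,\Phi(Z_0)\le n$. Apply (8) with $\lambda=Cn^2T/\alpha$, and use (4). ∎

### 6.3 Proof of Theorem 2.1(c)

Define
$$|y|_*=\max_{g\in\mathrm{Spin}(n)}|\langle gy_0,y\rangle|,\qquad\|(X,y)\|_*=\|X\|_F+|y|_*.$$
Then $|y|_*\le|y|$, and $|\mathrm{pr}(gy)|\le2|y|_*$ for every $g\in\mathrm{Spin}(n)$. Put $\sigma=\min(1,\sigma_{\min}(X))$ and $\omega=\sigma|q|$, with $\omega=0$ if $X$ is rank deficient. The function $\omega$ is continuous, and $\omega(\psi_3(U))=1$.

**Step 1: Derivative bounds.** Along a smooth curve $(X,y)$, choose $g$ so that the lower right $3\times3$ block of $\bar g^{-1}\dot{\bar g}$ vanishes at the instant considered. This can be arranged by multiplying $g$ by a curve in $H$. By (2), $\|\dot{\bar g}\|_F\le\sqrt2\|\dot X\|_F/\sigma$.

Write $g^{-1}\dot g=\sum_{a<b}\theta_{ab}e_ae_b$. Then $\|\dot{\bar g}\|_F=\sqrt8\,|\theta|$, so $\sum|\theta_{ab}|\le n\|\dot X\|_F/\sigma$. Each $e_ae_b$ lies in $\mathrm{Spin}(n)$, and therefore
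$$|\dot q|\le2|\dot y|_*+2n|y|_*\|\dot X\|_F/\sigma.$$
Also $\|\dot\varphi_3\|_F\le\|\dot{\bar g}\|_F+\sqrt8\,|\dot q|/|q|$. It follows that, for $\Lambda\ge1$ and $z,z'$ in the convex set $\{\|\cdot\|_*\le\Lambda\}$,
$$\ell_{\varphi_3}(z)\le\frac{Cn\Lambda}{\omega(z)},\qquad|\omega(z)-\omega(z')|\le Cn\Lambda\|z-z'\|_*.\tag{9}$$

**Step 2: A small-ball bound.** Fix $t$ with $\tau=\tau_t>0$. We have $\sigma_{\min}^{-2}\le\sum_j\delta_j^{-2}$, where $\delta_j$ is the distance from column $j$ to the span of the others. That span has codimension four. A union bound gives $\mathbb P(\sigma\le x)\le n^3(x/\tau)^4$ for all $x>0$.

Given $X$, the vector $q\in\mathbb R^4$ is Gaussian with covariance $\tau^2I$. So $\mathbb P(|q|\le x\mid X)\le(x/\tau)^4$. For $\delta\le1$, these two bounds give
$$\mathbb P(\omega(Z_t)\le\delta)\le\mathbb E\min\Big(1,\frac{\delta^4}{\tau^4\sigma^4}\Big)\le\int_0^1\min\Big(1,\frac{n^3\delta^4}{\tau^8s}\Big)\mathrm ds\le\frac{Cn^3\delta^4}{\tau^8}\log\frac e\delta.\tag{10}$$

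**Step 3: Increments.** Every element of $\mathrm{Spin}(n)$ lies in a maximal torus, so it equals $\exp(\sum\theta_{ab}e_ae_b)$ for some $|\theta|\le\pi\sqrt n$. The map $\theta\mapsto\exp(\sum\theta_{ab}e_ae_b)y_0$ is $n$-Lipschitz. The Sudakov–Fernique comparison inequality [11] therefore gives $\mathbb E\|G\|_*\le Cn^3$ for $G\sim\gamma$.

The seminorm $\|\cdot\|_*$ is $\sqrt2$-Lipschitz. By Gaussian concentration,
$$\mathbb P(\|G\|_*>Cn^3+x)\le e^{-x^2/4}.$$

Let $I$ be an interval of length at most $1$ with left endpoint $t$. On $I$ we can write $Z_s=e^{-(s-t)/2}\big(Z_t+\beta'(e^{s-t}-1)\big)$ for a standard Brownian motion $\beta'$. By Lévy's maximal inequality [11], except with probability $3e^{-x^2/4}$,
$$\sup_{s\in I}\|Z_s\|_*\le\Lambda,\qquad\sup_{s\in I}\|Z_s-Z_t\|_*\le\Lambda\sqrt{|I|},\qquad\text{where }\Lambda=C(n^3+x).\tag{11}$$
On this event, (9) shows that $\omega(Z_s)$ stays within $K_1\sqrt{|I|}$ of $\omega(Z_t)$, where $K_1=Cn\Lambda^2$.

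**Step 4: The time grid.** Let $\nu=n\log(T/\alpha)$, and let $b$ be a large absolute constant. Set
$$h=\frac\alpha T\nu^{-b},\qquad x=b\nu,\qquad\delta=K_1\sqrt h.$$
Then $K_1\le Cb^2\nu^7$, so $\delta\le\frac12$ for large $b$.

Let $t_0=0$ for the stationary start, and $t_0=1/(4K_1^2)$ otherwise. Cover $[0,T]$ by $[0,t_0]$ and the intervals $[t_i,t_i+h]$, where $t_i=t_0+ih$ and $0\le i\le T/h$. The probability that (11) fails on one of these intervals is at most
$$9(T/h)e^{-x^2/4}\le9\alpha\,e^{(b+2)\nu-b^2\nu^2/4}\le\alpha/2.$$

At every $t_i$ we have $\tau_{t_i}^2\ge1/(8K_1^2)$. By (10), the probability that $\omega(Z_{t_i})\le2\delta$ for some $i$ is at most
$$C\,\frac Th\,n^3K_1^{12}h^2\log\frac eh\le C\alpha\,b^{25}\nu^{88-b}\le\alpha/2.$$

Outside these two events, $\omega(Z_t)\ge\delta$ on $[t_0,T]$. If $Z_0=\psi_3(U)$, then also $\omega(Z_t)\ge\frac12$ on $[0,t_0]$. By (9), throughout $[0,T]$,
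$$\ell_{\varphi_3}(Z_t)\le Cn\Lambda/\delta\le Ch^{-1/2}=C\nu^{b/2}\sqrt{T/\alpha}.\qquad∎$$

## 7 Conclusion and future work

Among symmetric projections from polynomial dimension, a polynomial average-case Lipschitz constant is attainable on $\mathrm U(n)$ and unattainable on $\mathrm{SO}(n)$. On $\mathrm U(n)$, one extra coordinate unwinds the determinant. On $\mathrm{SO}(n)$, the corresponding step needs a spinor.

Our upper bounds concern only the first-derivative constant $L_1$. They do not by themselves give a sampling guarantee, and Proposition 2.4 shows that such a guarantee would also need a modified training loss.

Three questions remain open.

1. The bounds for $\mathrm U(n)$ differ by a factor of $n^{3/2}$, up to a logarithm. What is the correct power of $n$?
2. Can the factor $k$ in Theorem 2.1(a) be removed?
3. Theorem 2.1 bounds the ambient dimension, not the running time. Can the spinor projection be simulated in polynomial time without storing the spinor?
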